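# Distributed Nonconvex Optimization: Sparse Proxies and the Optimal Communication Cost of ε-Global Solutions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The algorithm CPCA of He, He, Chen, and Guan globally minimizes an average of univariate nonconvex functions by running consensus on their Chebyshev coefficients. This article determines the optimal deterministic cost of this task in every fixed dimension $d$. Consider $N$ agents on a network of diameter $D$, and an accuracy $\epsilon$. We give an algorithm that ends within $2D$ rounds. It sends $O(N\epsilon^{-d/s}\log(D+1))$ bits in total for objectives of Sobolev smoothness $s$, and $O(N\log^d(1/\epsilon)\log(D/\epsilon))$ bits for analytic objectives. For univariate objectives whose $v$-th derivative has bounded variation, it replaces the $O(\epsilon^{-1/v}\log(1/\epsilon))$ real numbers that CPCA sends on a fixed network by $O(\epsilon^{-1/(v+1)})$ bits. Its numbers of queries and rounds are optimal in order on every graph. Both bit bounds are optimal in $N$, $D$, and $\epsilon$ jointly, even among algorithms with unlimited interaction.

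## I. Introduction

Agents that minimize an average of private nonconvex functions usually settle for a stationary point. Certifying a global minimum requires them to rule out better points throughout the domain, and hence to exchange information about whole functions.

He et al. [1] do so with the Chebyshev-Proxy-and-Consensus-based Algorithm (CPCA). Their main result [1, Theorems 2 and 3] gives an $\epsilon$-optimal value of a univariate problem with $O(m)$ queries per agent and $O(\log(m/\epsilon))$ rounds, each carrying $O(m)$ real numbers per link. Here $m=O(\epsilon^{-1/v})$ if the $v$-th derivatives have bounded variation, and $m=O(\log(1/\epsilon))$ for analytic objectives. They leave open a multivariate version with guaranteed accuracy, and they give no lower bound.

### A. Related Work

*Distributed Global Optimization:* Besides CPCA, global convergence has been studied for distributed annealing [2] and decentralized particle methods [3]. The query cost of centralized global optimization is classical in the worst case [4], and has been analyzed instance by instance for Lipschitz functions [5].

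*Communication Complexity of Optimization:* Tsitsiklis and Luo [6] initiated the study of bit costs for convex problems. Korhonen and Alistarh [7] prove lower bounds for $N$ machines and a coordinator, for quadratics and for a nonconvex family. We know of no earlier matching bounds for global optimization over smoothness classes on networks.

*Coding of Functions and Counts:* The exponents $d/s$ and $d+1$ in our bounds are those of the metric entropy of the two classes, due to Kolmogorov and Tikhomirov [8] and Birman and Solomjak [9]. Quantizing multiscale coefficients is a standard way to code a single function [10]. Our pruning rule is that of Misra and Gries [11], in the mergeable form of Agarwal et al. [12].

*Deterministic Approximate Counting:* Wang [13], following Ajtai et al. [14], proves that $k$ parallel counters with additive error $n/3$ need $\Omega(k\log n)$ bits of memory on a stream of length $n\ge 3k$. This is the closest precedent for our factor $\log D$. It corresponds to a single one-way sweep along a path, whereas we allow arbitrary interaction.

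### B. Motivations

One function of smoothness $s$ can be described by $O(\epsilon^{-d/s})$ bits, but this does not settle the distributed problem. Relaying all the descriptions costs up to $ND\epsilon^{-d/s}$ bits. Adding them along the way destroys their sparsity, because different agents have singularities in different places. Compressing the partial sums again introduces an error at every hop. We need a compression whose accumulated error is independent of the number of hops, and a proof that the remaining dependence on the network is unavoidable.

### C. Contributions

We propose a Sparse-Proxy-and-Merging Algorithm (SPMA) and establish the following.

- SPMA returns an $\epsilon$-optimal value and point in every fixed dimension (Theorem 2), at the costs stated in the abstract (Theorem 3).
- Its query and round complexities are optimal on every graph. Its bit complexity is optimal in the worst case over graphs of given size and diameter, and in particular on paths and cycles (Theorem 4).
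- The main new tool is an entropy inequality for approximate running sums (Lemma 2). It shows that interaction cannot remove the factor $\log D$.

### D. Organization and Notations

Section II sets up the problem, Section III presents SPMA, and Section IV states its guarantees and the lower bounds. Section V discusses their scope, and Section VI concludes. The proofs are in the Appendix.

*Notations:* Logarithms and entropies are in base 2, and $a(k)$ is the $k$-th entry of a vector $a$. The constants $c,C$, and those implicit in $O,\Omega,\asymp$, depend only on $d$ and the function class, never on the network. Throughout, $\epsilon$ is smaller than such a constant.

## II. Problem Description and Preliminaries

### A. Problem Description

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a connected undirected graph with $N\ge2$ agents and diameter $D$. Agent $i$ can evaluate $f_i$, and the problem is

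$$f^*=\min_{x\in X}f(x),\qquad f=\frac1N\sum_{i=1}^Nf_i,\qquad X=[-1,1]^d. \tag{1}$$

Local box constraints reduce to this form by rescaling after the preliminary max/min exchange of [1], which we do not count. An algorithm *solves* (1) if every agent outputs a number within $\epsilon$ of $f^*$.

Write $|g|_{s,p,Q}=\max_{|\gamma|=s}\|\partial^\gamma g\|_{L^p(Q)}$.

**Assumption 1.** All $f_i$ belong to one of the following classes, which is known to the agents.

- $\mathcal W^s_p$ is the uniform closure of the smooth functions with $\|g\|_\infty\le1$ and $|g|_{s,p,X}\le1$. Here $s\ge1$ is an integer, $1\le p\le\infty$, and $\alpha:=s-d/p>0$.
- $\mathcal A_\rho$, with $\rho>1$, consists of the real functions on $X$ that extend holomorphically to $E_\rho^d$ with modulus at most 1. Here $E_\rho$ is the open Bernstein ellipse.

Up to normalization, these classes cover the cases treated in [1]. By dilation and mollification, Lipschitz functions belong to $\mathcal W^1_\infty$. Likewise, univariate functions with a $v$-th derivative of bounded variation, $v\ge 1$, belong to $\mathcal W^{v+1}_1$, for which $\alpha=v$.

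**Assumption 2.** Each agent knows its parent and children in a breadth-first spanning tree of $\mathcal G$.

We use an asynchronous message-passing model, similar to that of [15]. Each agent runs a deterministic program, which may depend on $\mathcal G$ and $\epsilon$. It can query its function, compute, send a bit to a neighbor, wait for the next bit from a specified neighbor, or halt with an output. On every admissible input, all agents halt and all bits sent are read. Thus timing and silence carry no information. The number of *rounds* is the length of the longest chain of bits in which each bit is sent by an agent that has read the preceding one.

### B. Preliminaries

*Chebyshev interpolation.* Split $X$ into $2^{jd}$ congruent closed cubes, called the cubes of level $j$. For such a cube $Q$, let $P_Qg$ be the tensor interpolant of degree $q$ in each variable at the $K=(q+1)^d$ Chebyshev points of $Q$. The tensor Chebyshev basis polynomials of $Q$ are bounded by 1 on $Q$. Every coefficient of a polynomial in this basis is at most $2^d$ times its supremum norm on $Q$.

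If $q=s$, $1\le r\le\infty$, and $s>d/r$, the standard interpolation estimate [16, Section 3.1] gives, for smooth $g$,

$$\|g-P_Qg\|_{C(Q)}\le C\,2^{-j(s-d/r)}|g|_{s,r,Q}. \tag{2}$$

For $g\in\mathcal A_\rho$, the contour argument of [17, Theorem 8.1], applied in each variable, bounds the Chebyshev coefficient of index $k$ by $2^d\rho^{-\|k\|_1}$. Interpolation maps every basis polynomial to a basis polynomial, and fixes those of degree at most $q$ in each variable. Summing the tail gives

$$\|g-P_Xg\|_{C(X)}\le C\rho^{-q}. \tag{3}$$

*Entropy.* Gibbs' inequality, with weights $\frac14(1+|w|)^{-2}$ and $2^{-w-1}$ respectively, shows that an integer random variable $W$ satisfies

$$H(W)\le2+2\,\mathbb E\log(1+|W|),\qquad H(W)\le1+\mathbb EW\ \text{ if }W\ge0. \tag{4}$$

*Burkholder's inequality* [18]. A martingale $g_0,\dots,g_L$ with $\Phi=(\sum_\ell(g_{\ell+1}-g_\ell)^2)^{1/2}$ satisfies $\Pr(\Phi>t)\le3\mathbb E|g_L|/t$. Integrating this tail bound yields

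$$\mathbb E\sqrt\Phi\le2\sqrt{3\,\mathbb E|g_L|}. \tag{5}$$

## III. SPMA: Design and Analysis

### A. Construction of Local Sparse Proxies

Let $Q^+$ denote the parent cube of $Q$. Put $\Delta_Xg=P_Xg$, and $\Delta_Qg=(P_Qg-P_{Q^+}g)|_Q$ for $Q\ne X$. Let $c_j(g)\in\mathbb R^{K2^{jd}}$ list the Chebyshev coefficients of $\Delta_Qg$ over all cubes of level $j$.

We use the levels $0,\dots,J$, with the following parameters.

- For $\mathcal W^s_p$, take $q=s$, $j_0=\lceil s^{-1}\log(1/\epsilon)\rceil$, and $2^J\asymp\epsilon^{-1/\alpha}$.
- For $\mathcal A_\rho$, take $J=j_0=0$ and $q\asymp\log(1/\epsilon)$.

By (2) with $r=p$, or by (3), the constants can be chosen so that

$$\|f_i-P_Qf_i\|_{C(Q)}\le\epsilon/8\quad\text{for all cubes $Q$ of level }J. \tag{6}$$

Set

$$\eta_j=\frac{\epsilon}{48K(1+|j-j_0|)^2}.$$

Agent $i$ rounds the entries of $c_j(f_i)/\eta_j$ toward zero. It stacks the positive and negative parts of the result into a nonnegative integer vector $z_{i,j}$ of length $n_j=2K2^{jd}$.

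**Lemma 1.** We have $\|z_{i,j}\|_1\le R_j$, where

- for $\mathcal W^s_p$, $R_j=C\,2^{-j\beta}\eta_j^{-r}$, with $r=\min(p,2d)$ and $\beta=sr-d>0$;
- for $\mathcal A_\rho$, $R_0=2^{d+1}K/\eta_0$.

*Proof.* See Appendix A.

### B. Merging-based Information Dissemination

For every level $j$, agent $i$ adds $z_{i,j}$ to the vectors received from its children. If the sum has more than $R_j$ positive entries, the agent *prunes* it: it subtracts the $(\lfloor R_j\rfloor+1)$-th largest entry from all entries and replaces negative results by zero. The agent sends the resulting vector to its parent. The root keeps its result, which we call $w_j$.

A vector with $k$ nonzero entries is sent as the integer $k+1$, the $k$ gaps between successive nonzero positions, and the $k$ values. Each positive integer $a$ is written in Elias' self-delimiting code [19], which uses at most $1+2\log a$ bits.

Let $N_i$ be the number of agents in the subtree of agent $i$, including $i$.

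**Theorem 1.** Entrywise,

$$0\le\frac1N\sum_iz_{i,j}-\frac{w_j}N\le1. \tag{7}$$

Agent $i$ sends its parent $O(\epsilon^{-d/s}\log(N_i+1))$ bits for $\mathcal W^s_p$, and $O(\log^d(1/\epsilon)\log(N_i/\epsilon))$ bits for $\mathcal A_\rho$.

*Proof.* See Appendix B.

### C. Polynomial Optimization via Bisection

The root estimates $c_j(f)$ by $\eta_j/N$ times the difference of the two halves of $w_j$. For each cube $Q$ of level $J$, it adds the estimated corrections of $Q$ and its ancestors to obtain a polynomial $p_Q$. Let $p^*=\min_Q\min_{x\in Q}p_Q(x)$.

Whether $p_Q$ takes a value at most $t$ on a given box can be decided with $(2dq)^{O(d)}$ arithmetic operations and comparisons [20, Theorem 1.1]. Bisection on $t\in[-2,2]$ gives a dyadic number $f_e$ with

$$p^*\le f_e\le p^*+\epsilon/4. \tag{8}$$

The root next selects a cube $Q$ that passes the test with $t=f_e$. Keeping $p_Q$ fixed, it repeatedly moves to a child cube that passes the test, until the side length is at most $\epsilon/(8dq^22^J)$. The center of the last cube is $x_e$.

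### D. Description of SPMA

**Algorithm 1 (SPMA), for agent $i$.**

1. Evaluate $f_i$ at the interpolation points of levels $0,\dots,J$ and form the vectors $z_{i,j}$.
2. Receive the children's vectors, add them to $z_{i,j}$, and prune each level.
3. If $i$ is the root, compute $(f_e,x_e)$. Otherwise, send the pruned vectors to the parent and wait for $(f_e,x_e)$.
4. Forward $(f_e,x_e)$ to the children, output it, and halt.

## IV. Performance Analysis

### A. Accuracy

**Theorem 2.** Under Assumptions 1 and 2, all agents output the same pair $(f_e,x_e)$, and

$$|f_e-f^*|\le\epsilon,\qquad f(x_e)\le f^*+\epsilon.$$

*Proof.* See Appendix C.

### B. Complexity

Define $m$ and $\mathcal B$ as follows.

| Class | $m$ | $\mathcal B(N,D,\epsilon)$ |
|---|---|---|
| $\mathcal W^s_p$ | $\epsilon^{-d/\alpha}$ | $N\,\epsilon^{-d/s}\log(D+1)$ |
| $\mathcal A_\rho$ | $\log^d(1/\epsilon)$ | $N\log^d(1/\epsilon)\log(D/\epsilon)$ |

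Let $F_0$ be the cost of one function evaluation.

**Theorem 3.** SPMA uses $O(m)$ queries per agent, at most $2D$ rounds, and $O(\mathcal B(N,D,\epsilon))$ bits in total. Apart from reading and writing message bits, agent $i$ performs

$$O\big(m(F_0+\deg(i)+\log^c(1/\epsilon))\big)$$

arithmetic operations and comparisons, where $c=1$ for $\mathcal W^s_p$.

*Proof.* See Appendix D.

The next table compares the two algorithms in the setting of [1], namely $d=1$ and a fixed network.

| Objectives | Algorithm | Queries | Rounds | Communication |
|---|---|---|---|---|
| Lipschitz | CPCA | $O(\epsilon^{-1})$ | $O(\log\frac1\epsilon)$ | $O(\epsilon^{-1}\log\frac1\epsilon)$ reals |
| | SPMA | $O(\epsilon^{-1})$ | $O(1)$ | $O(\epsilon^{-1/2})$ bits if $f_i'$ has bounded variation, otherwise $O(\epsilon^{-1})$ bits |
| $f_i^{(v)}$ of bounded variation | CPCA | $O(\epsilon^{-1/v})$ | $O(\log\frac1\epsilon)$ | $O(\epsilon^{-1/v}\log\frac1\epsilon)$ reals |
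| | SPMA | $O(\epsilon^{-1/v})$ | $O(1)$ | $O(\epsilon^{-1/(v+1)})$ bits |
| Analytic | CPCA | $O(\log\frac1\epsilon)$ | $O(\log\frac1\epsilon)$ | $O(\log^2\frac1\epsilon)$ reals |
| | SPMA | $O(\log\frac1\epsilon)$ | $O(1)$ | $O(\log^2\frac1\epsilon)$ bits |

The first CPCA row is the bound that [1] proves when $f_i'$ has bounded variation.

### C. Optimality

**Theorem 4.** Fix either class. Every deterministic algorithm that solves (1) on this class has the following worst-case costs.

1. On every graph, it makes $\Omega(Nm)$ queries in total and uses at least $D/2$ rounds.
2. On every graph, it sends $\Omega(\mathcal B(N,1,\epsilon))$ bits.
3. On paths and cycles, it sends $\Omega(\mathcal B(N,D,\epsilon))$ bits. For all $N>D\ge1$, the same bound holds on some graph with $N$ agents and diameter at most $D$.

*Proof.* See Appendix F.

Hence the optimal bit cost, in the worst case over networks with $N$ agents and diameter at most $D$, is $\Theta(\mathcal B(N,D,\epsilon))$.

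Part 1 uses classical indistinguishability arguments. Part 3 cannot follow from a single cut, because two groups of agents, each pooling its functions, can solve (1) with a number of bits independent of $N$ and $D$. It rests on the following lemma, in which each $u_i$ may depend on the entire input.

**Lemma 2.** There are an absolute integer $B\ge2$ and an absolute constant $\delta>0$ with the following property. For all integers $L,M\ge1$ and $n=B^L$, there are finitely valued random vectors $a_1,\dots,a_n\in[-1,1]^M$ such that, for any finitely valued random vectors $u_0=0,u_1,\dots,u_n\in\mathbb R^M$ jointly distributed with them,

$$\mathbb E\sum_{i=1}^n\|u_i-u_{i-1}-a_i\|_1\le\delta nM\quad\Longrightarrow\quad\sum_{i=1}^nH(u_i)\ge nML.$$

*Proof.* See Appendix E.

## V. Further Discussions

### A. Prior Knowledge

CPCA is not given a norm bound. It tests its interpolants at sample points, and [1] notes that this test can fail. Some prior bound is necessary for a guarantee, since an arbitrarily deep Lipschitz well fits between any finite set of queries.

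The tree in Assumption 2 can be built once by flooding from a leader. The improved exponent for $\mathcal W^s_p$ does not depend on having it. Suppose that, as in [1], the agents know only a bound on $D$. They can run the consensus stage of CPCA on the vectors $z_{i,j}$ with stopping threshold $1/2$, and transmit only the nonzero entries. By [1, Theorem 1], each signed entry is then averaged to within 1, which is all that Appendix C uses. By Appendix B, the union of the supports has size $O(N\epsilon^{-d/s})$. On a fixed network, this variant takes $O(\log(1/\epsilon))$ rounds and sends $O(\epsilon^{-d/s}\log(1/\epsilon))$ numbers.

### B. Scope of the Bounds

By part 2 of Theorem 4, SPMA is bit-optimal on every graph whose tree satisfies $\sum_i\log(N_i+1)=O(N)$. Examples are graphs of bounded diameter and complete binary trees. For analytic objectives, it is bit-optimal on every graph with $\log D=O(\log(1/\epsilon))$. On an arbitrary graph, it is within a factor $O(\log(D+1))$ of optimal.

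The lower bounds do not cover randomized algorithms that may err, which can sample agents when $N$ is large. Our constants grow quickly with $d$, and those of Lemma 2 are far from optimized. For univariate analytic objectives we claim no saving in arithmetic over the eigenvalue routine of [1].

## VI. Conclusion

Merging sparse multiscale proxies solves distributed global optimization in every fixed dimension, with optimal orders of queries, rounds, and worst-case bits at once. It remains open to determine the bit cost on each individual graph, and for bounded-error randomized algorithms.

## Appendix

### A. Proof of Lemma 1

Let $g$ be smooth with $\|g\|_\infty\le1$ and $|g|_{s,p,X}\le1$. Since $r\le p$, we have $|g|_{s,r,X}\le C$. For $j\ge1$, applying (2) to $Q$ and $Q^+$ gives

$$\|\Delta_Qg\|_{C(Q)}\le C\,2^{-j(s-d/r)}|g|_{s,r,Q^+}.$$

Each parent has $2^d$ children, so summing $r$-th powers yields $\|c_j(g)\|_r^r\le C2^{-j\beta}$. For $j=0$ the same bound follows from $\|g\|_\infty\le1$. This bound, like (6), passes to uniform limits. The entries of $z_{i,j}$ are nonnegative integers, and hence

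$$\|z_{i,j}\|_1\le\|z_{i,j}\|_r^r\le\eta_j^{-r}\|c_j(f_i)\|_r^r\le R_j.$$

For $\mathcal A_\rho$, (6) gives $\|P_Xf_i\|_\infty\le2$, so each of the $K$ coefficients has modulus at most $2^{d+1}$. ∎

### B. Proof of Theorem 1

The error bound is the accounting argument of [11], [12]. Fix $j$. A pruning step that subtracts $\theta$ lowers each entry by at most $\theta$. It lowers the sum of the entries by at least $(\lfloor R_j\rfloor+1)\theta\ge R_j\theta$. By Lemma 1, the entries of all the $z_{i,j}$ sum to at most $NR_j$. The values $\theta$ over the whole tree therefore sum to at most $N$, which proves (7).

The level-$j$ vector sent by agent $i$ has $k\le\sigma_j:=\min(n_j,R_j)$ nonzero entries. Its gaps sum to at most $n_j$ and its values to at most $N_iR_j$. By concavity of the logarithm, its code length is at most

$$1+2k\log\frac{en_j}k+2k\log\frac{eN_iR_j}k\le1+2\sigma_j\Big(\log(e^2N_i)+\Big|\log\frac{n_j}{R_j}\Big|\Big). \tag{9}$$

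The inequality holds because $k\mapsto k\log(eA/k)$ increases on $[0,A]$.

For $\mathcal W^s_p$, put $t=j-j_0$. Since $2^{-j_0s}\asymp\epsilon$,

$$n_j\asymp\epsilon^{-d/s}2^{dt},\qquad R_j\asymp\epsilon^{-d/s}2^{-\beta t}(1+|t|)^{2r}.$$

Thus $\sigma_j\le C\epsilon^{-d/s}2^{-c|t|}$ and $|\log(n_j/R_j)|\le C(1+|t|)$. Summing (9) over the $O(\log(1/\epsilon))$ levels gives the claim.

For $\mathcal A_\rho$ there is one level, with $\sigma_0=2K=O(\log^d(1/\epsilon))$ and $|\log(n_0/R_0)|=O(\log(1/\epsilon))$. ∎

### C. Proof of Theorem 2

Rounding changes each coefficient of level $j$ by at most $\eta_j$. By (7), pruning changes each averaged signed coefficient by at most another $\eta_j$. The exact corrections telescope to $P_Qf$, so (6) gives

$$\|p_Q-f\|_{C(Q)}\le\frac\epsilon8+\sum_j2K\eta_j\le\frac\epsilon8+\frac\epsilon{24}\sum_{t\in\mathbb Z}\frac1{(1+|t|)^2}\le\frac\epsilon4.$$

Hence $|p^*-f^*|\le\epsilon/4$, and (8) yields $|f_e-f^*|\le\epsilon/2$.

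Since $|p_Q|\le2$ on $Q$, Markov's polynomial inequality bounds its partial derivatives there by $2q^22^J$. So $p_Q$ varies by at most $\epsilon/4$ on the last cube of the search. That cube contains a point where $p_Q\le f_e$. Therefore

$$f(x_e)\le p_Q(x_e)+\epsilon/4\le f_e+\epsilon/2\le f^*+\epsilon.\qquad∎$$

### D. Proof of Theorem 3

Each agent makes at most $\sum_{j\le J}K2^{jd}=O(m)$ queries. The tree has depth at most $D$, and information travels once up it and once down it.

The sum of $N_i$ over the non-root agents equals the sum of their depths, which is at most $(N-1)D$. By Jensen's inequality,

$$\sum_{i\ne\text{root}}\log(N_i+1)\le(N-1)\log(D+1).$$

Theorem 1 then bounds the upward traffic by $O(\mathcal B(N,D,\epsilon))$. Both searches in Section III-C take $O(\log(1/\epsilon))$ steps. So $(f_e,x_e)$ has $O(\log(1/\epsilon))$ bits, and its broadcast fits in the same bound.

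Interpolation, performed one variable at a time, and rounding take $O(m\log(1/\epsilon))$ operations. Adding a child's vectors takes $O(m)$ operations, and so does pruning by linear-time selection. For $\mathcal W^s_p$, the root performs $O(m\log(1/\epsilon))$ tests of constant cost. For $\mathcal A_\rho$, it performs $O(\log(1/\epsilon))$ tests, each of cost polynomial in $\log(1/\epsilon)$. ∎

### E. Proof of Lemma 2

We place independent randomness at $L$ scales and show that each scale contributes to the entropy of a typical $u_i$. Adding up entropy scale by scale is familiar from fractal geometry [21].

Set

$$b=2^{168},\quad B=5b,\quad\theta=\frac1{24B^2},\quad\delta=\theta^2,\quad\lambda=\frac\theta{\sqrt L}.$$

Operations and inequalities on vectors are entrywise. The symbol $\operatorname{avg}_i$ denotes the average over $i\in\{1,\dots,n\}$.

*Step 1: The distribution.* Split $\{1,\dots,n\}$ recursively into $B$ equal intervals. Write $I_1,\dots,I_B$ for the children of an interval $I$, from left to right. For a given $i$, write $I^0\supset\dots\supset I^L=\{i\}$ for the intervals containing it.

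For each non-singleton interval $I$, draw $Z_I$ uniformly from $\{1,\dots,b\}^M$, independently. Define

$$\xi_{I_t}(k)=\begin{cases}1,&b<t\le b+Z_I(k),\\-1,&3b<t\le3b+Z_I(k),\\0,&\text{otherwise.}\end{cases}$$

Let $\zeta_i=\sum_{\ell=1}^L\xi_{I^\ell}$, and let $a_i$ be $\lambda\zeta_i$ clipped to $[-1,1]$.

We have $\sum_t\xi_{I_t}=0$. So, for each fixed outcome, the terms of $\zeta_i$ are orthogonal as functions of $i$, and $\operatorname{avg}_i\zeta_i^2\le L$. Since $|a_i-\lambda\zeta_i|\le\lambda^2\zeta_i^2$, it follows that $\operatorname{avg}_i|a_i-\lambda\zeta_i|\le\theta^2$.

Let $(u_i)$ satisfy the hypothesis. Put $v_i=u_i/\lambda$, $y_i=v_i-v_{i-1}$, and $g_i=y_i-\zeta_i$. Then

$$\mathbb E\operatorname{avg}_i\|g_i\|_1\le2\theta^2M/\lambda=2\theta M\sqrt L. \tag{10}$$

*Step 2: The error at a typical scale.* Let $y_I$ and $g_I$ be the averages of $y_i$ and $g_i$ over $I$, and let $\Gamma_I=\sum_t|g_{I_t}-g_I|$. By construction,

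$$y_{I_t}-y_I=\xi_{I_t}+g_{I_t}-g_I. \tag{11}$$

Fix an outcome and a coordinate. When $i$ is uniform, $(g_{I^\ell})_\ell$ is a martingale. Let $\Phi$ be its square function. Subadditivity of the square root, Hölder's inequality, and (5) give

$$\operatorname{avg}_i\sum_{\ell<L}\sqrt{\Gamma_{I^\ell}}\le B\operatorname{avg}_i\sum_{\ell<L}\sqrt{|g_{I^{\ell+1}}-g_{I^\ell}|}\le BL^{3/4}\operatorname{avg}_i\sqrt\Phi\le2BL^{3/4}\sqrt{3\operatorname{avg}_i|g_i|}.$$

By Jensen's inequality and (10), the mean of the right side over outcomes and coordinates is at most $2B\sqrt{6\theta}\,L=L$. Define

$$\omega_I=\sum_{k=1}^M\Big(8+4\,\mathbb E\sqrt{\Gamma_I(k)}\Big),\qquad\Lambda_i=\sum_{\ell<L}\omega_{I^\ell}.$$

We have shown that

$$\operatorname{avg}_i\Lambda_i\le12ML. \tag{12}$$

Moreover, by (4) and $\log(1+x)\le2\sqrt x$, every integer random vector $W$ satisfies

$$|W|\le4+4\Gamma_I\quad\Longrightarrow\quad H(W)\le\omega_I. \tag{13}$$

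*Step 3: A child nearly determines its parent.* Let $x_I=v_{\min I-1}/|I|$, and define the *state* of $I$ as

$$T_I=(X_I,Y_I)=(\lfloor x_I\rfloor,\lfloor y_I\rfloor).$$

Since $x_{I_t}=Bx_I+\sum_{t'<t}y_{I_{t'}}$, equation (11) gives

$$x_{I_t}=Bx_I+(t-1)y_I+\Xi_t+E_t, \tag{14}$$

where $\Xi_t=\sum_{t'<t}\xi_{I_{t'}}$ satisfies $0\le\Xi_t\le b$, and $|E_t|\le\Gamma_I$.

By (11), both $|Y_I-Y_{I_t}|$ and $|y_I-Y_{I_t}|$ are at most $2+\Gamma_I$. Solving (14) for $x_I$ therefore gives

$$\Big|x_I-\frac{X_{I_t}-(t-1)Y_{I_t}}B\Big|\le\frac{1+(B-1)(2+\Gamma_I)+b+\Gamma_I}B\le3+\Gamma_I.$$

So each of $X_I$ and $Y_I$ is within $4+\Gamma_I$ of an integer vector determined by $T_{I_t}$. By (13),

$$H(T_I\mid T_{I_t})\le2\omega_I. \tag{15}$$

*Step 4: Three children nearly determine $Z_I$.* For $1\le t\le b$, we have $\Xi_t=\Xi_{t+4b}=0$ and $\Xi_{t+2b}=Z_I$. A second difference cancels the first two terms on the right of (14), so

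$$|2X_{I_{t+2b}}-X_{I_t}-X_{I_{t+4b}}-2Z_I|\le2+4\Gamma_I.$$

Write $\mathbf I$ for mutual information. By (13),

$$M\log b-\mathbf I(Z_I;T_I)=H(Z_I\mid T_I)\le\omega_I+\sum_{t'\in\{t,\,t+2b,\,t+4b\}}H(T_{I_{t'}}\mid T_I).$$

These $b$ triples are disjoint. Averaging over them and using $B=5b$, we obtain

$$M\log b\le\omega_I+\mathbf I(Z_I;T_I)+\frac5B\sum_{t=1}^BH(T_{I_t}\mid T_I). \tag{16}$$

*Step 5: Summation over scales.* Fix $i$, and abbreviate $T^\ell=T_{I^\ell}$ and $h_i=H(T^L)$. The chain rule and (15) give

$$\sum_{\ell<L}H(T^{\ell+1}\mid T^\ell)=H(T^L)-H(T^0)+\sum_{\ell<L}H(T^\ell\mid T^{\ell+1})\le h_i+2\Lambda_i.$$

Let $\mathbf T=(T^0,\dots,T^L)$. The vectors $Z_{I^\ell}$ are independent, so

$$\sum_{\ell<L}\mathbf I(Z_{I^\ell};T^\ell)\le\sum_{\ell<L}\mathbf I(Z_{I^\ell};\mathbf T)\le H(\mathbf T)\le h_i+2\Lambda_i,$$

where the last step uses (15) again.

Apply (16) to $I^\ell$, sum over $\ell<L$, and average over $i$. Given $I^\ell$, the interval $I^{\ell+1}$ is a uniform child. With (12), this gives

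$$168\,ML\le6\operatorname{avg}_ih_i+13\operatorname{avg}_i\Lambda_i\le6\operatorname{avg}_ih_i+156\,ML.$$

Hence $\sum_ih_i\ge2nML$. Finally, $T_{\{i\}}$ is a function of $(u_{i-1},u_i)$ and $u_0=0$, so $\sum_ih_i\le2\sum_iH(u_i)$. ∎

### F. Proof of Theorem 4

*Step 1: Test functions.* An *$(M,h)$-family* consists of points $x_1,\dots,x_M\in X$ and functions $\phi_1,\dots,\phi_M$ with two properties:

- $\phi_k(x_l)$ equals 1 if $k=l$ and 0 otherwise;
- $h\sum_ka(k)\phi_k$ belongs to the class for every $a\in[-1,1]^M$.

For $\mathcal W^s_p$, split $X$ into $\nu^d$ congruent cells. In the interior of each, place a rescaled copy $\phi_k$ of a fixed smooth bump of height 1. Each $\phi_k$ has seminorm at most $C\nu^\alpha$, and every combination with coefficients in $[-1,1]$ has seminorm at most $C\nu^s$. So, for all small $h$, there is an $(M,h)$-family with $M\ge ch^{-d/s}$.

For $\mathcal A_\rho$, take the tensor Lagrange basis at the Chebyshev points of degree $\nu$. By the discrete cosine formula, a univariate Lagrange polynomial has Chebyshev coefficients of modulus at most $2/\nu$. It is therefore bounded by $4\rho^\nu$ on $E_\rho$. We obtain a family whenever $h(4(\nu+1)\rho^\nu)^d\le1$. In particular, we may take $h=\sqrt\epsilon$ and $M\ge c\log^d(1/\epsilon)$.

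*Step 2: Queries and rounds.* Consider the execution on the zero input. Its outputs are incorrect for every input with $|f^*|>2\epsilon$.

For $\mathcal W^s_p$, choose $\nu\asymp\epsilon^{-1/\alpha}$ so that each $-5\epsilon\phi_k$ belongs to the class. Suppose that fewer than $N\nu^d/2$ queries are made. Then the interior of some cell $k$ is queried by fewer than $N/2$ agents. Give $-5\epsilon\phi_k$ to all other agents. The execution is unchanged, but $f^*<-2\epsilon$, a contradiction.

For $\mathcal A_\rho$, suppose that fewer than $NM/2$ queries are made. Let $\Pi_i$ be the orthogonal projector onto the vectors $a$ for which $\sum_ka(k)\phi_k$ vanishes at all queries of agent $i$. Then $\sum_i\operatorname{tr}\Pi_i>NM/2$, so $\sum_i(\Pi_i)_{ll}>N/2$ for some $l$. Give agent $i$ the function $-h\sum_k(\Pi_i)_{kl}\phi_k$, which is admissible because $|(\Pi_i)_{kl}|\le1$. The execution is unchanged, but $f(x_l)<-h/2<-2\epsilon$, again a contradiction.

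For the rounds, take two agents at distance $D$. One of them, say $o$, is at distance at least $D/2$ from at least $N/2$ agents. If there are fewer than $D/2$ rounds, no chain of bits leads from these agents to $o$. Giving them the constant function 1 leaves the output of $o$ unchanged, although now $f^*\ge1/2$. This proves part 1.

*Step 3: Splicing executions.* For $S\subset\mathcal V$, let $\pi_S$ list the strings sent on the directed links between $S$ and its complement. Call two such lists *compatible* if, on each link, one string is a prefix of the other.

Suppose that two inputs give compatible lists. Form the hybrid input that uses the first on $S$ and the second elsewhere. By induction on the steps of the hybrid execution, each agent follows its run on the input from which its function was taken. Indeed, by compatibility, every bit that it reads equals the corresponding bit in that run. All agents halt, so they complete these runs. All bits sent are read, so the two lists are equal. This is the usual rectangle property of protocols, adapted to our model.

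Now put an independent uniformly random infinite string on each directed link of the cut. A list with $\ell$ bits in total consists of prefixes of these strings with probability $2^{-\ell}$. Distinct realizable lists are incompatible, so these events are disjoint. Kraft's inequality follows, and for every finitely valued random input,

$$H(\pi_S)\le\mathbb E[\text{number of bits crossing the cut of }S]. \tag{17}$$

*Step 4: Transcripts determine approximate partial sums.* Fix an $(M,h)$-family. Identify an array $a=(a_i)_{i\in\mathcal V}$, where $a_i\in[-1,1]^M$, with the input $f_i=-h\sum_ka_i(k)\phi_k$. In the spirit of the interval labels of [13], [14], define

$$u_S(k)=\sup\Big\{\sum_{i\in S}a'_i(k):\ \pi_S(a')=\pi_S(a)\Big\},\qquad e_S=u_S-\sum_{i\in S}a_i\ge0.$$

The vector $u_S$ is a function of $\pi_S$, so (17) also bounds $H(u_S)$. We claim that, entrywise,

$$e_S\le e_{S'}\quad\text{if }S\subset S'. \tag{18}$$

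We also claim that, if $\sum_ia_i=0$ and $S_1,S_2,\dots$ are disjoint sets that do not cover $\mathcal V$, then

$$\sum_te_{S_t}\le2\epsilon N/h. \tag{19}$$

To prove (18), replace $a$ on $S$ by any $a'$ with the same $\pi_S$. By Step 3, the agents outside $S$ keep their runs. Every link across the cut of $S'$ has an endpoint outside $S$, so $\pi_{S'}$ is unchanged. Thus $u_{S'}\ge\sum_{i\in S}a'_i+\sum_{i\in S'\setminus S}a_i$. Taking the supremum in each coordinate gives (18).

To prove (19), fix $k$ and make such replacements on $S_1,S_2,\dots$ in turn. Each replacement preserves the runs outside the replaced set, and hence the lists of the remaining sets. An agent outside all the sets keeps its output, which is within $\epsilon$ of 0. So the final array $a''$ has $f^*\ge-2\epsilon$. Evaluating at $x_k$ gives $\sum_ia''_i(k)\le2\epsilon N/h$, and taking suprema gives (19).

*Step 5: Every graph.* Let $N'=\lfloor N/2\rfloor\ge N/3$ and $A=\lfloor h/(6\epsilon)\rfloor$. Give $N'$ agents uniformly random vectors from $\{1/A,2/A,\dots,1\}^M$. Give $N'$ other agents their negatives, and any remaining agent zero.

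For $i$ in the first group, $W_i=\lfloor Au_{\{i\}}\rfloor-Aa_i$ is an integer vector with $0\le W_i\le Ae_{\{i\}}$. By (19), $\sum_iW_i(k)\le N'$ for every $k$, so (4) gives $\sum_iH(W_i)\le2N'M$. The pair $(u_{\{i\}},W_i)$ determines $a_i$, and therefore

$$\sum_iH(u_{\{i\}})\ge N'M(\log A-2).$$

Each link lies in at most two singleton cuts. By (17), the expected number of bits is at least $N'M(\log A-2)/2$. Taking $h=48\epsilon$ for $\mathcal W^s_p$ and $h=\sqrt\epsilon$ for $\mathcal A_\rho$ proves part 2.

*Step 6: Dependence on the diameter.* Put $\ell=\lfloor D/2\rfloor$. If $\ell\le B$, part 3 follows from part 2. Otherwise, let $n=B^L$ be the largest power of $B$ smaller than $\ell$. Then $n\ge\ell/B$ and $L\ge c\log(D+1)$.

We need $2\kappa$ agents, called centers, at pairwise distances greater than $2n$, with

$$\kappa n\ge N/(12B). \tag{20}$$

On a path or a cycle, take two agents at distance $D$ and $\kappa=1$. For general $N>D$, attach $\lfloor(N-1)/\ell\rfloor\ge2$ paths of $\ell$ agents to a hub, and put any leftover agents on one shorter path from the hub. This graph has diameter at most $D$. The tips of its full paths provide centers with $\kappa\ge(N-1)/(6\ell)$, which gives (20).

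Draw $a_1,\dots,a_n$ as in Lemma 2. For every center and every $i\le n$, choose one agent at distance $i-1$ from it. Give this agent $a_i$ for the first $\kappa$ centers, and $-a_i$ for the others. All remaining agents receive zero, so the array sums to zero.

For each of the first $\kappa$ centers, let $S_i$ be the ball of radius $i-1$ around it. Put $u_i=u_{S_i}$ and $u_0=e_{S_0}=0$. By (18),

$$u_i-u_{i-1}-a_i=e_{S_i}-e_{S_{i-1}}\ge0,\qquad\text{so}\qquad\sum_{i=1}^n\|u_i-u_{i-1}-a_i\|_1=\|e_{S_n}\|_1.$$

Take $h\ge48B\epsilon/\delta$. The $\kappa$ balls $S_n$ are disjoint and miss the other centers. By (19) and (20), the sum of $\|e_{S_n}\|_1$ over these balls is at most

$$2\epsilon NM/h\le\delta\kappa nM/2.$$

Hence at least $\kappa/2$ centers satisfy $\mathbb E\|e_{S_n}\|_1\le\delta nM$. For each of them, Lemma 2 gives $\sum_iH(u_i)\ge nML$.

The cut of $S_i$ joins agents at distances $i-1$ and $i$ from its center, so no link lies in two of these cuts. By (17), the expected number of bits is at least

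$$\frac\kappa2\,nML\ge cNM\log(D+1).$$

For $\mathcal W^s_p$, the choice $h=48B\epsilon/\delta$ gives $\Omega(N\epsilon^{-d/s}\log(D+1))$. For $\mathcal A_\rho$, the choice $h=\sqrt\epsilon$ gives $\Omega(N\log^d(1/\epsilon)\log(D+1))$. The larger of this bound and that of part 2 is $\Omega(N\log^d(1/\epsilon)\log(D/\epsilon))$. ∎
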